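\documentclass[11pt]{article}

\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\Ba}{\mathrm{Ba}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pt}[1]{\par\smallskip\noindent(#1)}

\title{Relevance Propagation on Wide Trained Neural Networks: Class Blindness of the Continuous Rules and a Conservative Flow that Computes the Shapley Value}
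\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rules of Layer-wise Relevance Propagation (LRP) are chosen by trial, with no guarantee that their maps reflect what a deep network has learned. We determine what they compute on wide, fully connected ReLU networks after training, and we construct a rule that is provably faithful there. The weights may depend on their Gaussian initialization in any way, provided they move by a vanishing fraction of its Frobenius norm, keep bounded operator norms, and do not concentrate activations or gradients on a few nodes. We prove these hypotheses for any fixed number of noisy gradient steps in the feature-learning regime, on arbitrary data. The conservative local rules that respect the symmetries of a ReLU network are first classified. If such a rule jumps at a kink by $\tau$ times the jump of LRP$_0$, its map at depth $L$ converges to $\tau^L$ times Gradient$\times$Input, plus a term that sees the class only through $L$ scalars. It is therefore blind to the class exactly when it is continuous at a kink. The maps of LRP$_{z^+}$, LRP$_{\alpha,\beta}$ and LRP$_\gamma$ all converge to a multiple of the absolute value of the input, and so do those of the Hebbian and Sinkhorn rules of Gibaru and Nyiri. Our main result is that conservation, continuity and faithfulness can nevertheless be had together. Moment Relevance Propagation, a deterministic divergence-free flow built from the weights and their squares, converges in $\ell^1$ to the Banzhaf value of the pixel-deletion game after one forward and one backward pass. Its integral over the deletion rate converges to the Shapley value. The proof rests on a central limit theorem that holds simultaneously for all the trained networks issued from one initialization. The Frobenius radius is optimal in both results.
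\end{abstract}

\section{Introduction}
\label{sec:intro}

A deep network can be accurate while giving no account of its decisions. Attribution methods are meant to supply one by sharing the output among the input features. They are used to audit models in medicine and in the sciences, where a map is of value only if it depends on the function that the network has learned.

These methods come from two traditions. \emph{Propagation} methods, led by Layer-wise Relevance Propagation (LRP) \citep{Bach2015,Montavon2017,Montavon2019}, send the output backward through the graph under a conservation law, in a single pass. \emph{Deletion} methods measure what happens when features are removed. Their standard is the Shapley value \citep{Shapley1953,Lundberg2017}, which depends on the function alone but averages over exponentially many sets of features. \citet{Gibaru2026} recently showed that each classical propagation rule is the entropic projection of a \emph{reference} read off the forward pass, and \citet{Zimmermann2026} represented LRP$_{\alpha,\beta}$ as the equilibrium of a game. As the former point out, their characterization leaves two questions open: which reference should be used, and is the result faithful? \citet{Sixt2022} find the same gap in deep Taylor decomposition.

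The evidence so far is mostly negative. Several modified backward passes barely react when the class or the upper layers are changed \citep{Adebayo2018,Sixt2020}. On VGG-16, \citet{Gibaru2026} measure a rank correlation of $1.00$ between the maps of two classes for all their rules except LRP$_0$, which is also by far the least stable. Existing theory covers part of this phenomenon. \citet{Nie2018} analyze guided backpropagation on random networks. \citet{Sixt2020} show that long products of non-negative matrices approach rank one, which applies to LRP$_{z^+}$ but not to signed rules such as LRP$_{2,-1}$. On the constructive side, DeepLIFT \citep{Shrikumar2017} and Deep Approximate Shapley Propagation \citep{Ancona2019} aim at the Shapley value. The latter propagates means and variances separately for each feature. Both are biased, and \citet{Chen2023} trace the bias of the second to the dependence between hidden nodes. \citet{Wu2026} prove that propagating cumulants estimates the expected output of a wide network, for polynomial activations and random, untrained weights.

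We answer both questions for wide, fully connected ReLU networks, trained ones included. Among the classical rules, stability and class blindness turn out to be the same property: \emph{a symmetric rule that is continuous at the kink of the single neuron $(x_1-x_2)^+$ returns, on wide networks, a rescaled copy of $|x|$}. No non-negativity and no large depth are needed. The obstacle disappears when the absolute contributions used by these rules are replaced by contributions to a variance. \emph{The resulting flow is conservative and continuous on every network, and converges to the exact Shapley value on wide trained ones}. This is our main theorem. To our knowledge, no such guarantee was available for a propagation rule on ordinary deep networks.

Section~\ref{sec:networks} defines the networks and shows that gradient descent produces them. Section~\ref{sec:classical} classifies the symmetric rules and computes their wide limit (Theorem~\ref{thm:blind}). Section~\ref{sec:mrp} constructs Moment Relevance Propagation, states the uniform central limit theorem behind it (Theorem~\ref{thm:clt}), and identifies its limit (Theorem~\ref{thm:main}). Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the appendices.

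\section{Wide trained ReLU networks}
\label{sec:networks}

We fix the notation (Section~\ref{sec:setting}), state the hypotheses used throughout (Section~\ref{sec:hyp}), and verify them for gradient descent (Section~\ref{sec:gd}).

\subsection{Setting}
\label{sec:setting}

The usual norms are written $\|\cdot\|_p$, $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. Absolute values $|y|$, positive parts $y^+$ and products $\odot$ are taken entry by entry. For $y,y'\in\R^n$ we use the normalized quantities
\[
\langle y,y'\rangle:=\frac1n\sum_v y_vy'_v,\qquad
|y|_p:=\Bigl(\frac1n\sum_v\E|y_v|^p\Bigr)^{1/p},\qquad
T_M(y):=\bigl|y\odot\one_{\{|y|>M\}}\bigr|_2 .
\]
Here $\E$ averages over a random \emph{input}, if there is one, with the network held fixed. Probabilities and expectations over the \emph{network} are written $\bP$ and $\bE$.

A network has $n$ inputs and a fixed number $L\ge1$ of hidden layers of width $n$:
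\[
x^0=x,\qquad h^l=W^lx^{l-1}+b^l,\qquad x^l=(h^l)^+\quad(1\le l\le L),\qquad f(x)=\langle c,x^L\rangle .
\]
The \emph{readout} $c$ specifies the class whose logit $f$ is explained, at an input $x\in[-1,1]^n$. We assume that no row of any $W^l$ vanishes. With the gates $D^l:=\diag(\one_{\{h^l>0\}})$, backpropagation reads
\[
\delta^L=c,\qquad g^l=D^l\delta^l,\qquad \delta^{l-1}=(W^l)^\top g^l .
\]
The symbol $\nabla$ denotes derivatives computed with these gates, so that $\nabla f=\delta^0/n$.

To delete a pixel is to replace it by noise. Let $U_i$ be uniform on $[-1,1]$ and $\xi_i$ be Bernoulli of parameter $t$, all independent. The \emph{input at level $t$} is
\begin{equation}
\label{eq:Y}
Y_t:=\xi\odot x+(\one-\xi)\odot U .
\end{equation}

\subsection{The hypotheses}
\label{sec:hyp}

For each $n$, the initialization consists of independent matrices $W_0^1,\dots,W_0^L$ with independent $\mathcal N(0,2/n)$ entries. The initializations of all widths are defined on one probability space.

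\begin{definition}
\label{def:wide}
Given a realization of the initializations, a \emph{wide trained network} is a sequence of networks, indexed by an infinite set of widths $n$, such that, for a constant $B$ and all $l$,
\begin{equation}
\label{eq:wide}
\|W^l\|_{\op},\ |b^l|_2,\ |c|_2\le B,\qquad \|W^l-W_0^l\|_F=o(\sqrt n).
\end{equation}
\end{definition}

Since $\|W_0^l\|_F\sim\sqrt{2n}$, the last condition says that the relative displacement of the weights vanishes. It allows an update of rank $o(n)$ whose singular values are of order one, which can change every activation by an amount of order one. No independence between the update and the initialization is assumed. In the statements below, ``almost surely'' refers to a single null set of initializations, the same for all trained networks, inputs and rules. Limits are taken as $n\to\infty$, and the input $x$ depends on $n$.

\begin{definition}
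\label{def:spread}
A sequence of vectors $y\in\R^n$ is \emph{spread} if $\lim_{M\to\infty}\limsup_nT_M(y)=0$. We consider two conditions on a wide trained network at $x$.

\pt{F} The vectors $h^1,\dots,h^L$ are spread, and there is $\kappa>0$ such that, for large $n$, $|x^l|_1\ge\kappa$ for $0\le l\le L$ and $\sum_u(W^l_{vu}x^{l-1}_u)^+\ge\kappa\sqrt n$ at every hidden node $v$.

\pt{G$_t$} The random vectors $\delta^1(Y_t),\dots,\delta^L(Y_t)$ are spread.
\end{definition}

A bound on $|y|_4$ suffices for $y$ to be spread. Both conditions say that the network uses its width: no vanishing fraction of the nodes carries a fixed share of the forward signal, or of the backward one. Section~\ref{sec:classical} uses (F), and Section~\ref{sec:mrp} uses (G$_t$).

\subsection{Networks trained by gradient descent}
\label{sec:gd}

Consider a classifier with one readout per class, initialized with $W^l=W^l_0$, standard Gaussian readouts, and biases of law $\mathcal N(0,\nu^2I)$, all independent. At each step, let $\mathcal L$ be the mean cross-entropy on a deterministic batch of labelled points of $[-1,1]^n$, of any size, and update
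\begin{equation}
\label{eq:gd}
W^l\leftarrow W^l-\eta_0\nabla_{W^l}\mathcal L,\qquad
c\leftarrow c-\eta_0n\nabla_c\mathcal L,\qquad
b^l\leftarrow b^l-\eta_0n\nabla_{b^l}\mathcal L+\nu\zeta^l ,
\end{equation}
where the $\zeta^l$ are fresh standard Gaussian vectors. This is the feature-learning scaling of \citet{Yang2021}, with an arbitrarily small noise on the biases.

\begin{theorem}
\label{thm:gd}
Fix $L$, the number of classes, the number of steps, $\eta_0$ and $\nu>0$. Let $t\in[0,1)$ and let $x\in[-1,1]^n$ be deterministic with $\liminf|x|_1>0$. There is a constant $B$ such that, with probability tending to $1$, the norm bounds of \eqref{eq:wide} hold and $\|W^l-W_0^l\|_F\le B$. Moreover, for every class and every $\varepsilon>0$, there are events $A_n$ with $\liminf\bP(A_n)\ge1-\varepsilon$ such that, along the widths at which $A_n$ occurs, the result of \eqref{eq:gd} is a wide trained network satisfying \emph{(F)} and \emph{(G$_t$)} at $x$.
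\end{theorem}
Appendix~\ref{app:gd} contains the proof. Any convergence that follows almost surely from these hypotheses therefore holds in probability for \eqref{eq:gd}, at training points as well as at test points.

\section{The Classical Rules in the Wide Limit}
\label{sec:classical}

Section~\ref{sec:symmetric} shows that the symmetries of a ReLU network leave one function to be chosen in a local rule, and that the limit of this function at $0$ is the jump of the rule at a kink. Section~\ref{sec:limit} shows that nothing else survives at large width.

\subsection{Symmetric rules and their jump}
\label{sec:symmetric}

An active node $v$ receives the contributions $z_{u,v}=W_{vu}x_u$ and its bias $b_v$, of sum $h_v>0$. A rule passes the share $K_{u,v}$ of the relevance of $v$ to $u$. The function computed by a network is unchanged when nodes are reordered, when a node is rescaled, and when a node is duplicated and its outgoing weights are divided between the copies. We ask the rule to ignore these three operations.

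\begin{definition}
A \emph{symmetric rule} is a Borel map that assigns to each finite list $z$ of nonzero contributions with positive sum a list $K(z)$ of shares with sum $1$, such that: $K$ commutes with permutations; $K(\lambda z)=K(z)$ for $\lambda>0$; and splitting one contribution into two of the same sign does not change the shares of the others.
\end{definition}

Let $S_v:=\sum_u|z_{u,v}|+|b_v|$ be the absolute inflow of $v$, and let $r_v:=h_v/S_v\in(0,1]$.

\begin{proposition}
\label{prop:classification}
(i) The symmetric rules are exactly the kernels
\begin{equation}
\label{eq:kernel}
K_{u,v}=\theta_v\,\frac{z_{u,v}}{h_v}+(1-\theta_v)\,\frac{|z_{u,v}|}{S_v}
\end{equation}
with $\theta_v=\theta(r_v)$ for a Borel function $\theta:(0,1]\to\R$.

\pt{ii} On the network $(x_1-x_2)^+$, the map of the rule has a limit at $(1,1)$ from the active side if and only if $\tau:=\lim_{r\downarrow0}\theta(r)$ exists in $\R$. That limit is $\tau\,(1,-1)$. In particular, the map is continuous at $(1,1)$ if and only if $\theta(r)\to0$.
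\end{proposition}
The proof, in Appendix~\ref{app:classification}, follows the characterization of proportional division by \citet{ONeill1982}. We call $\tau$ the \emph{jump} of the rule. Table~\ref{tab:rules} lists the usual cases. The rule LRPN$_{\alpha,\beta}$ of \citet{Gibaru2026} lets $(\alpha,\beta)$ vary from node to node, so it too has the form \eqref{eq:kernel}. Their Hebbian choice takes $\alpha_v\in[0,1]$ proportional to the activation of $v$.

\begin{table}[ht]
\centering
\caption{The classical rules in the form \eqref{eq:kernel}.}
\label{tab:rules}
\smallskip
\begin{tabular}{llll}
\toprule
rule & shares proportional to & $\theta(r)$ & jump $\tau$\\
\midrule
LRP$_0$ & $z$ & $1$ & $1$\\
LRP$_{z^+}$ & $z^+$ & $r/(1+r)$ & $0$\\
LRP$_\gamma$, $\gamma>0$ & $z+\gamma z^+$ & $(2+\gamma)r/\bigl((2+\gamma)r+\gamma\bigr)$ & $0$\\
LRP$_{\alpha,\beta}$, $\alpha+\beta=1$ & $\alpha z^+/\sum z^++\beta z^-/\sum z^-$ & $\alpha r/(1+r)-\beta r/(1-r)$ & $0$\\
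\bottomrule
\end{tabular}
\end{table}

\subsection{Continuity and class blindness}
\label{sec:limit}

The relevances start from $\mu^L:=c\odot x^L/n$ and follow $\mu^{l-1}_u=\sum_vK_{u,v}\mu^l_v$, the sum running over the active nodes of layer $l$. The map is $\mu^0$. We write $y_l:=\sum_v\mu^l_v$ for the total of layer $l$, which equals $f(x)$ when there are no biases. Using another rule at the output node amounts to changing the readout while keeping the logit. For LRP$_{z^+}$ and $f(x)>0$, the new readout is $c^+f(x)/\langle c^+,x^L\rangle$, which still satisfies \eqref{eq:wide}.

We also treat Sinkhorn Relevance Propagation (SRP) with its default reference $z^+$, for $f(x)>0$. \citet{Gibaru2026} show that this flow is carried by the edges lying on a path of positive contributions from an input or a bias to the output. It is conserved at the hidden nodes, and it equals $z^+_{u,v}\varphi_v/\varphi_u$ for positive potentials $\varphi$ that are $1$ at the inputs and biases. We use nothing else about it.

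\begin{theorem}
\label{thm:blind}
Almost surely, the following holds for every wide trained network satisfying \emph{(F)} at $x$. Consider kernels \eqref{eq:kernel}, not depending on the readout, with $\max_v|\theta_v-\tau|\to0$. This covers every symmetric rule of jump $\tau$ and, with $\tau=0$, every LRPN$_{\alpha,\beta}$ with bounded weights.

\pt{i} Up to an error that tends to $0$ in $\|\cdot\|_1$, and with $0^0=1$,
\begin{equation}
\label{eq:limit}
\mu^0=\tau^L\,x\odot\nabla f(x)+(1-\tau)\sum_{k=0}^{L-1}\tau^k\,y_{k+1}\;x\odot\nabla\log\|x^k\|_1 .
\end{equation}

\pt{ii} If $\tau=0$, then $\bigl\|\mu^0-f(x)\,|x|/\|x\|_1\bigr\|_1\to0$.

\pt{iii} If $\tau\neq0$, there are readouts with $|c|_2\le1$, $f(x)=0$ and $\liminf\|\mu^0\|_1>0$.

\pt{iv} If $L\ge2$ and $f(x)>0$, the map $\mu^{\mathrm S}$ of SRP satisfies $\bigl\|\mu^{\mathrm S}/\|\mu^{\mathrm S}\|_1-|x|/\|x\|_1\bigr\|_1\to0$.
\end{theorem}
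Appendix~\ref{app:blind} contains the proof.

Call a rule \emph{blind} if any two bounded readouts with the same logit receive asymptotically the same map. The map is linear in $c$, so (ii) and (iii) show that \emph{a symmetric rule with a jump is blind if and only if it is continuous at a kink}. The reason is that $h_v$ is typically of order $1$ while $S_v$ is of order $\sqrt n$. On the only scale that a symmetric rule can see, every node of a wide layer is next to its kink.

Three consequences follow. First, negative shares do not prevent the collapse: LRP$_{2,-1}$ has the same limit as LRP$_{z^+}$, in line with the experiments of \citet{Sixt2020}. Second, the limit in (ii) involves no weight of the network except through the factor $f(x)$. Third, by Table~\ref{tab:rules}, keeping $\theta_v$ away from $0$ at a typical node requires $\gamma=O(n^{-1/2})$, or $|\alpha|$ of order at least $\sqrt n$. These parameters must therefore be rescaled with the width.

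\section{Moment Relevance Propagation}
\label{sec:mrp}

After recalling the values of the deletion game (Section~\ref{sec:values}), we define the new flow (Section~\ref{sec:flow}), show that it computes them (Section~\ref{sec:faithful}), and examine the sharpness of the results (Section~\ref{sec:sharp}).

\subsection{The values of the deletion game}
\label{sec:values}

The deletion game gives to a set $P$ of pixels the worth $\E f(x_P,U_{P^c})$. Its \emph{Banzhaf value of level $t$} is the mean effect of keeping one pixel when each of the others is kept with probability $t$. Its \emph{Shapley value} is the average over the levels \citep{Owen1972}:
\[
\Ba_i(t):=\E\bigl[f(Y_t)|_{\xi_i=1}-f(Y_t)|_{\xi_i=0}\bigr],\qquad \Sh:=\int_0^1\Ba(t)\,dt .
\]
The ordinary Banzhaf value is $\Ba(1/2)$. For $0<t<1$, $\Ba(t)$ is the slope of the least-squares regression of $f(Y_t)$ on the mask $\xi$ \citep{Marichal2011}. Among all maps, it is thus the one whose sums best predict the effect of random deletions.

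\subsection{A flow of means and variances}
\label{sec:flow}

For $s\ge0$, let $\Psi(a,s)$ be the pair formed by the mean and the standard deviation of $(a+s\zeta)^+$, where $\zeta\sim\mathcal N(0,1)$. It has a closed form in terms of the normal distribution function $\Phi$ and its density, and it is smooth for $s>0$. Given the means $m^0$ and the standard deviations $\sigma^0$ of a random input, the \emph{moment network} is
\begin{equation}
\label{eq:moment}
a^l=W^lm^{l-1}+b^l,\qquad
s^l_v=\Bigl(\sum_u(W^l_{vu}\sigma^{l-1}_u)^2\Bigr)^{1/2},\qquad
(m^l_v,\sigma^l_v)=\Psi(a^l_v,s^l_v),\qquad \hat f=\langle c,m^L\rangle .
\end{equation}
This forward pass is classical \citep{Wang2013,Gast2018}. Normal approximations of the Shapley value go back to \citet{Owen1972}, and were brought to deep networks by \citet{Ancona2019}.

For the input $Y_t$ we have $m^0_i=tx_i$ and $(\sigma^0_i)^2=(1-t)(\frac13+tx_i^2)$. We write $\hat f(t)$ for the output and use a dot for $d/dt$. For $t<1$, let $V^l_{vu}:=\partial s^l_v/\partial\sigma^{l-1}_u=(W^l_{vu})^2\sigma^{l-1}_u/s^l_v$. The costates of \eqref{eq:moment} are
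\begin{equation}
\label{eq:costate}
(\lambda^L,\tilde\lambda^L)=(c,0),\qquad
\binom{p^l_v}{\tilde p^l_v}=D\Psi(a^l_v,s^l_v)^\top\binom{\lambda^l_v}{\tilde\lambda^l_v},\qquad
\lambda^{l-1}=(W^l)^\top p^l,\qquad \tilde\lambda^{l-1}=(V^l)^\top\tilde p^l .
\end{equation}

\begin{definition}
\label{def:mrp}
\emph{Moment Relevance Propagation} (MRP) of level $t\in[0,1)$ puts the flow
\begin{equation}
\label{eq:flow}
\pi_{u,v}(t):=\frac1n\bigl(p^l_v\,W^l_{vu}\,\dot m^{l-1}_u+\tilde p^l_v\,V^l_{vu}\,\dot\sigma^{l-1}_u\bigr)
\end{equation}
on each edge entering layer $l$, the flow $c_v\dot m^L_v/n$ on the edge from $v$ to the output, and nothing on the bias edges. Its map, and the integrated map, are
\[
\mu(t):=\frac1n\bigl(\lambda^0\odot x+\tilde\lambda^0\odot\dot\sigma^0\bigr),\qquad \bar\mu:=\int_0^1\mu(t)\,dt .
\]
\end{definition}

The map $\mu(t)$ costs one forward pass \eqref{eq:moment} and one backward pass \eqref{eq:costate}, each with two matrix--vector products per layer. The kernels \eqref{eq:kernel} mix a term in $W$ with a term in $|W|$. The flow \eqref{eq:flow} mixes a term in $W$ with a term in its squared entries, akin to the $w^2$-rule of \citet{Montavon2017}, and the costates fix the mixture. It also runs through the nodes that are inactive at $x$, since a deletion may activate them.

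\begin{proposition}
\label{prop:flow}
For every network, of any width, and every $x\in[-1,1]^n$:

\pt{i} The flow $\pi(t)$ is divergence-free at every hidden node, its outflow at the input $i$ is $\mu_i(t)$, and $\sum_i\mu_i(t)=d\hat f/dt$.

\pt{ii} $\sqrt n\,\|\mu(t)\|_2\le C(1-t)^{-1/2}$, where $C$ depends only on $L$ and on a bound for $|c|_2$ and the $\|W^l\|_{\op}$. Both $\mu(t)$ and $\bar\mu$ are continuous in the input and in the parameters.

\pt{iii} $\sum_i\bar\mu_i=f(x)-\hat f(0)$, and $\hat f(0)$ does not depend on $x$.
\end{proposition}
Appendix~\ref{app:flow} contains the proof.

\subsection{Convergence to the Banzhaf and Shapley values}
\label{sec:faithful}

The moment network treats the nodes of a layer as independent, which they are not. The next theorem shows that the resulting error vanishes, and that no training within \eqref{eq:wide} can prevent this. We write $\mathcal W_2$ for the quadratic Wasserstein distance between laws on $\R$.

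\begin{theorem}
\label{thm:clt}
Almost surely, the following holds for every wide trained network and every sequence of random inputs $Y$ with independent, uniformly bounded coordinates. If \eqref{eq:moment} is started from the means and standard deviations of $Y$, then, for $1\le l\le L$,
\[
\frac1n\sum_v\mathcal W_2^2\Bigl(h^l_v(Y),\ \mathcal N\bigl(a^l_v,(s^l_v)^2\bigr)\Bigr)\to0,
\qquad
\bigl|s^l-\sqrt2\,|\sigma^{l-1}|_2\,\one\bigr|_2\to0,
\]
and $\E f(Y)-\hat f\to0$.
\end{theorem}
The proof is in Appendix~\ref{app:clt}. It starts from the fact that a typical projection of a high-dimensional vector is nearly Gaussian \citep{Sudakov1978,Diaconis1984}. For a whole layer, this fails with probability $e^{-\Omega(n^2)}$. Training moves the means of the pre-activations freely, but it acts on their fluctuations essentially through these means alone. Up to a small error, it can therefore produce only $e^{O(n)}$ fluctuation vectors, and a union bound covers them all.

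An attribution is a derivative of $\E f$ in $n$ directions at once, so its convergence does not follow from that of $\E f$. Condition (G$_t$) closes this gap.

\begin{theorem}
\label{thm:main}
Almost surely, the following holds for every wide trained network and every $x\in[-1,1]^n$.

\pt{i} If $t\in[0,1)$ and \emph{(G$_t$)} holds, then $\|\mu(t)-\Ba(t)\|_1\to0$.

\pt{ii} If \emph{(G$_t$)} holds for almost every $t$, then $\|\bar\mu-\Sh\|_1\to0$.
\end{theorem}
Appendix~\ref{app:main} contains the proof. Convergence in $\ell^1$ means that the relevance of a region of the image approaches the total Shapley value of its pixels, uniformly over all $2^n$ regions. For gradient descent, no hypothesis on the trained network remains.

\begin{corollary}
\label{cor:gd}
In the setting of Theorem~\ref{thm:gd}, for every class,
\[
\|\mu(t)-\Ba(t)\|_1\to0,\qquad \|\bar\mu-\Sh\|_1\to0,\qquad
\Bigl\|\mu^0-f(x)\frac{|x|}{\|x\|_1}\Bigr\|_1\to0
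\]
in probability, where $\mu^0$ is the map of any symmetric rule that is continuous at a kink.
\end{corollary}
The proof is in Appendix~\ref{app:cor}.

The integral over the levels needs a number of passes that does not grow with $n$. Indeed, for $\omega$ uniform on $(0,1)$, the vector $2\omega\,\mu(1-\omega^2)$ has mean $\bar\mu$ and Euclidean norm $O(n^{-1/2})$, so the average of $k$ independent copies has expected $\ell^1$ error $O(k^{-1/2})$. Sampling gradients through the identity \eqref{eq:stein} below gives the same rate. What Theorem~\ref{thm:main} adds is that a deterministic conservative flow is exact in the limit, and that one pass suffices at each level.

\subsection{Sharpness}
\label{sec:sharp}

The errors above are measured on the right scale. The Shapley value is bounded in $\ell^1$, and $\|\Sh\|_1\ge|f(x)-\E f(U)|$. The relative error therefore vanishes as soon as the logit stays away from its value on noise. Moreover, the Shapley value is never blind.

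\begin{proposition}
\label{prop:notblind}
Almost surely, for every wide trained network and every $x\in[-1,1]^n$ with $\liminf|x|_1>0$, there are readouts with $|c|_2\le1$, $f(x)=0$, $\|\bar\mu-\Sh\|_1\to0$ and $\liminf\|\Sh\|_1>0$.
\end{proposition}
Appendix~\ref{app:notblind} contains the proof. Under (F), the map of every continuous symmetric rule tends to $0$ for these readouts.

The variance term of \eqref{eq:flow} cannot be dropped. For $L=1$, $W^1=W^1_0$, $b^1=0$, $c=\one$ and $x=0$, the mean term vanishes, while the Shapley values add up to $-\E f(U)\to-1/\sqrt{3\pi}$.

The radius $o(\sqrt n)$ cannot be replaced by any fixed multiple of $\sqrt n$. Take $L=1$, $b^1=0$, and let $c$ be the indicator of the first $\lfloor\varepsilon n\rfloor$ nodes. We modify only their rows, at a Frobenius cost $O(\sqrt{\varepsilon n})$. If these rows are replaced by those of the identity, then $n\Sh_i=x_i^+-\frac14$ and $n\bar\mu_i=x_i^+-1/\sqrt{6\pi}$ for $i\le\varepsilon n$, so the conclusion of Theorem~\ref{thm:main} fails. If instead the second half of each of these rows is set to zero and $x=\one$, every map vanishes on half of the pixels while $f(x)$ is of order $\varepsilon$, so the conclusion of Theorem~\ref{thm:blind}(ii) fails.

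\section{Conclusion}
\label{sec:conclusion}

On wide trained ReLU networks, a symmetric rule with a jump is determined by that one number. It retains the fraction $\tau^L$ of Gradient$\times$Input, and the continuous rules retain only the input and the logit. Conservation is not at fault. A flow that carries means and variances is conservative and continuous, and its limit is the Shapley value. In this regime, the question of the reference thus has an answer that comes with a proof of faithfulness.

The results are asymptotic, at fixed depth, and give no rate. They concern fully connected layers and deletion by independent uniform noise, and we report no experiments. The measurements of \citet{Gibaru2026} on VGG-16 agree with Theorem~\ref{thm:blind}, but that network is convolutional and lies outside its hypotheses. Two extensions seem the most useful. One is to convolutions and attention, where a covariance between positions would have to travel with the flow. The other is to training that moves the weights by a fixed fraction of their norm, for which Section~\ref{sec:sharp} shows that further assumptions are needed.

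\appendix

\section{Proofs for Section~\ref{sec:networks}: Wide Trained ReLU Networks}

\subsection{Tools}

Constants $C<\infty$ and $\kappa>0$ do not depend on $n$ and may change from line to line. We write $\Delta^l:=W^l-W^l_0$. Under \eqref{eq:wide}, the rows and columns of $W^l$ have norm at most $B$, and $|h^l|_2,|\delta^l|_2\le C$ on bounded inputs.

If $F$ is a $\Lambda$-Lipschitz real function of a standard Gaussian vector, its variance is at most $\Lambda^2$, and it exceeds its mean by $\varepsilon$ with probability at most $e^{-\varepsilon^2/(2\Lambda^2)}$ \citep[Theorems 3.20 and 5.6]{BLM2013}. Its fourth central moment is therefore at most $16\Lambda^4$.

Outside an event of exponentially small probability, an $n\times n$ matrix with independent entries of a fixed centred sub-Gaussian law has operator norm $O(\sqrt n)$, and at most $2.1\sqrt n$ for standard Gaussian entries \citep[Theorem 4.4.5 and Corollary 7.3.3]{Vershynin2018}. Let $\bar w:=2/\sqrt{\pi n}$ be the mean of $|(W^l_0)_{vu}|$. By Borel--Cantelli, almost surely, for large $n$,
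\begin{equation}
\label{eq:init}
\|W_0^l\|_{\op}\le3,\qquad \bigl\||W_0^l|-\bar w\one\one^\top\bigr\|_{\op}\le C,\qquad \max_{u,v}|(W^l_0)_{vu}|\le n^{-1/3}.
\end{equation}

Finally, for any vectors,
\begin{equation}
\label{eq:spread}
T_{2M}(y+y')\le2T_M(y)+2T_M(y'),\qquad |\E\langle y,\rho\rangle|\le M|\rho|_1+T_M(y)\,|\rho|_2 .
\end{equation}
By the first inequality, sums of spread vectors are spread. So is a vector $y$ such that, for each $\varepsilon$, some spread $y'$ has $\limsup|y-y'|_2\le\varepsilon$. In particular, $\E y$ is spread if $y$ is. By the second inequality, a spread vector with $|y|_1\to0$ has $|y|_2\to0$. A deterministic vector satisfies $\|y\|_\infty\le M+\sqrt n\,T_M(y)$, so $\|y\|_\infty=o(\sqrt n)$ if it is spread.

\subsection{Proof of Theorem~\ref{thm:gd}}
\label{app:gd}

Let $\Gamma$ be the standard Gaussian vector formed by the $\sqrt{n/2}\,W^l_0$ and by the vectors that define the initial readouts, the initial biases and the noise. Let $\mathcal E_n$ be the event that all $\|W_0^l\|_{\op}\le3$ and that each of these vectors has $|\cdot|_2\le2$. Then $\bP(\mathcal E_n)\to1$.

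The gradient terms in \eqref{eq:gd} are batch averages of combinations of $g^l(x^{l-1})^\top/n$, of $x^L$ and of $g^l$, with one $g^l$ per class. The coefficients are bounded Lipschitz functions of the logits. Since $\|g^l(x^{l-1})^\top/n\|_F=|g^l|_2|x^{l-1}|_2$, induction on the steps gives a constant $B$ that bounds, on $\mathcal E_n$, all the $\|W^l\|_{\op}$, $\|\Delta^l\|_F$, $|b^l|_2$, $|c|_2$, $|h^l|_2$ and $|\delta^l|_2$, at every step and every input of $[-1,1]^n$.

\emph{Stable quantities.} Permutations of the nodes within the hidden layers act on $\Gamma$ and preserve its law. All quantities computed by the training are equivariant under this action. Measure distances by $|\cdot|$ for scalars, $|\cdot|_2$ for vectors and $\|\cdot\|_F$ for matrices. Consider a quantity $y$, depending on $\Gamma$ and possibly on a labelled input, that is uniformly bounded on $\mathcal E_n$, in operator norm if it is a matrix. Call it \emph{stable} if, for every $\varepsilon$, there is $\Lambda$ with the following property: for all $n$ and all inputs, some equivariant $(\Lambda/\sqrt n)$-Lipschitz function $y'$ of $\Gamma$ satisfies $\bE[\operatorname{dist}(y,y')^2;\mathcal E_n]\le\varepsilon^2$. Projecting on the invariant convex set defined by the bound on $y$, we may assume that $y'$ obeys that bound everywhere.

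A stable vector $y$ of a hidden layer satisfies
\begin{equation}
\label{eq:meanspread}
\lim_{M\to\infty}\ \sup_{n,\ \mathrm{inputs}}\ \bE\bigl[T_M(y)^2;\mathcal E_n\bigr]=0 .
\end{equation}
Indeed, the coordinates of $y'$ have a common law by equivariance, hence a bounded second moment. They are $\Lambda$-Lipschitz in $\Gamma$, so their fourth moment is at most $C(1+\Lambda^4)$. By \eqref{eq:spread}, $\bE[T_{2M}(y)^2;\mathcal E_n]\le8\varepsilon^2+C(1+\Lambda^4)/M^2$.

We claim that all parameters, activations and hidden backward vectors are stable, by induction along the computation. The initial parameters, the noise and the inputs are stable. Sums, products by scalars, Lipschitz functions of the logits, entrywise Lipschitz functions, and the operations $Wy$, $W^\top y$, $y\tilde y^\top/n$ and $\langle y,\tilde y\rangle$ are Lipschitz on bounded sets, uniformly in $n$. They therefore preserve stability. So do batch averages, because $\Lambda$ does not depend on the input.

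Only the gating $g=\one_{\{h>0\}}\odot\delta$ remains. We have $h=h'+\nu\zeta$, where $\zeta$ is the last Gaussian vector added to the bias of that layer and is independent of $h'$. Hence $\bP(|h_v|\le\vartheta)\le\vartheta/\nu$. Let $\tilde g_v$ be the product of $\min(h_v^+/\vartheta,1)$ and of $\delta_v$ clipped to $[-M,M]$. Then $\tilde g$ is stable, and
\[
\bE\bigl[|g-\tilde g|_2^2;\mathcal E_n\bigr]\le2\,\bE\bigl[T_M(\delta)^2;\mathcal E_n\bigr]+2M^2\vartheta/\nu .
\]
By \eqref{eq:meanspread} for $\delta$, this is arbitrarily small when $M$ is large and then $\vartheta$ is small. So $g$ is stable, which proves the claim.

\emph{Spread vectors.} By Fubini's theorem, \eqref{eq:meanspread} also holds for $\delta^l(Y_t)$. Markov's inequality gives numbers $M_k$ such that, for every $n$, outside a subset of $\mathcal E_n$ of probability $\varepsilon2^{-k}$, all the $h^l(x)$ and $\delta^l(Y_t)$ have $T_{M_k}\le1/k$. Let $A_n$ be the part of $\mathcal E_n$ on which this holds for all $k\ge1$. Along the widths at which $A_n$ occurs, these vectors are spread.

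\emph{Lower bounds.} It remains to show that the other requirements hold with probability tending to $1$, and to intersect $A_n$ with them. In $h=h'+\nu\zeta$, we have $|h'|_2\le C$ with probability tending to $1$, and then at least $n/2$ coordinates of $h'$ are at least $-2C$. Given $h'$, each of them yields $h_v\ge1$ independently with probability at least $\kappa$. Thus $|x^l|_1\ge\kappa$ with probability tending to $1$.

Together with $|x^{l-1}|_2\le C$, this gives $\kappa_1>0$ such that $x^{l-1}$ has at least $\kappa_1n$ entries of modulus at least $\kappa_1$. By Hoeffding's inequality and a union bound, for $\kappa_2$ small, with probability tending to $1$, every row of $W_0^l$ has at most $\kappa_1n/2$ entries of modulus below $\kappa_2/\sqrt n$. Then
\[
\sum_u|(W_0^l)_{vu}x^{l-1}_u|\ge\kappa_1^2\kappa_2\sqrt n/2\qquad\text{for all }v .
\]
On $\mathcal E_n$, the largest row norm of $\Delta^l$ is at most $C$ times a sum of a fixed number of batch averages of $\|g^l\|_\infty/\sqrt n$. By \eqref{eq:meanspread} it tends to $0$ in probability, and so does $\|W^lx^{l-1}\|_\infty/\sqrt n$. Since $2z^+=|z|+z$, we obtain $\sum_u(W^l_{vu}x^{l-1}_u)^+\ge\kappa\sqrt n$ for all $v$. In particular no row vanishes. \qed

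\section{Proofs for Section~\ref{sec:classical}: The Classical Rules in the Wide Limit}

\subsection{Proof of Proposition~\ref{prop:classification}}
\label{app:classification}

The kernels \eqref{eq:kernel} are symmetric, since splitting preserves $h_v$ and $S_v$. Conversely, take a symmetric rule and fix the totals $Z^\pm=\sum z^\pm$. Merge all the other positive entries into one, and all the negative ones into one. This shows that the share of a positive entry $a$ is a Borel function $F(a)$ of $a\in(0,Z^+]$. Splitting the entry $a+a'$ leaves the other shares and their total unchanged, so $F(a+a')=F(a)+F(a')$. Hence $F$ is linear. The same holds for the negative entries.

If $Z^-=0$, the rule is thus $z/h_v$, which is \eqref{eq:kernel}. Otherwise it is $\alpha z^+/Z^++(1-\alpha)z^-/Z^-$, and by scale invariance $\alpha$ depends only on $r=(Z^+-Z^-)/(Z^++Z^-)$. As $\alpha$ varies, these kernels form an affine line, which contains the two distinct kernels $z/h_v$ and $|z|/S_v$. This proves (i).

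For $x_1>x_2>0$, the map of $(x_1-x_2)^+$ is
\[
(\mu_1,\mu_2)=\theta(r)\,(x_1,-x_2)+(1-\theta(r))\,r\,(x_1,x_2),\qquad r=\frac{x_1-x_2}{x_1+x_2},
\]
so that $\mu_1/x_1-\mu_2/x_2=2\theta(r)$. The map vanishes for $x_1\le x_2$. This proves (ii). \qed

\subsection{Two lemmas on readouts}

\begin{lemma}
\label{lem:trace}
For $d=(d^0,\dots,d^L)$ with $d^l\in[-1,1]^n$, let
\[
J(d):=\diag(d^L)W^L\cdots\diag(d^1)W^1\diag(d^0).
\]
Almost surely, for every wide trained network, uniformly in $d$ and $e$,
\[
\frac1n\tr\bigl(J(d)^\top J(e)\bigr)=2^L\prod_{l=0}^L\langle d^l,e^l\rangle+o(1).
\]
\end{lemma}
\begin{proof}
On matrices of bounded operator norm, the left side is $(C/\sqrt n)$-Lipschitz in each $W^l$ for the Frobenius norm. Let $\Pi$ be the Frobenius projection on $\{\|W\|_{\op}\le3\}$. By \eqref{eq:wide} and \eqref{eq:init}, we may replace $W^l$ by $\Pi W_0^l$. We may also round $d$ and $e$ to multiples of $1/n$, which leaves $e^{O(n\log n)}$ choices.

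For each choice, the left side is now a $(C/n)$-Lipschitz function of a standard Gaussian vector. It deviates from its mean by $\varepsilon$ with probability at most $2e^{-\kappa\varepsilon^2n^2}$. Without $\Pi$, the mean is exactly the stated product, because $\bE[W_0^\top\diag(d\odot e)W_0]=2\langle d,e\rangle I$ for one layer. The projection acts with exponentially small probability and the second moments are polynomial in $n$, so it changes the mean by $o(1)$. A union bound and Borel--Cantelli conclude.
\end{proof}

\begin{lemma}
\label{lem:readout}
Let $A$ be $n\times n$ matrices with $\|A\|_{\op}\le C$ and $\liminf\|A\|_F^2/n>0$. Let $P$ be orthogonal projections of bounded corank, and let $c:=P\zeta/2$ with $\zeta$ standard Gaussian. Then, for some $\kappa>0$, $|c|_2\le1$ and $|Ac|_1\ge\kappa$ with probability tending to $1$.
\end{lemma}
\begin{proof}
We have $|\zeta|_2\to1$ in probability, and $\|AP\|_F^2\ge\|A\|_F^2-C$. The rows of $AP$ have bounded norm, so the mean of $|AP\zeta|_1$ is $\sqrt{2/\pi}\,n^{-1}\sum_i\|(AP)_{i\cdot}\|_2\ge\|AP\|_F^2/(Cn)$. Finally, $|AP\zeta|_1$ is $(C/\sqrt n)$-Lipschitz in $\zeta$.
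\end{proof}

\subsection{Proof of Theorem~\ref{thm:blind}}
\label{app:blind}

By (F) and \eqref{eq:wide}, $\kappa\sqrt n\le S_v\le C\sqrt n$ and $\|h^l\|_\infty=o(\sqrt n)$. Hence $\max_vr_v\to0$. With Table~\ref{tab:rules}, this shows that the rules named in the statement have $\max_v|\theta_v-\tau|\to0$. We set $\theta_v:=\tau$ at the inactive nodes.

\emph{One layer.} By \eqref{eq:kernel}, $\mu^l=x^l\odot q^l/n$, where $q^L=c$ and
\begin{equation}
\label{eq:q}
q^{l-1}=(W^l)^\top(\theta\odot D^lq^l)+\sgn(x^{l-1})\odot|W^l|^\top\omega,\qquad
\omega_v:=\frac{(1-\theta_v)\,x^l_v\,q^l_v}{S_v}.
\end{equation}
Write $|W^l|=\bar w\one\one^\top+\Xi$. The rows of $\Xi$ have norm at most $C$, and \eqref{eq:init} gives $\|\Xi\|_{\op}\le C+\|\Delta^l\|_F=o(\sqrt n)$. Let $\bar S:=\bar w\|x^{l-1}\|_1\le C\sqrt n$. Since $S-\bar S\one=\Xi|x^{l-1}|+|b^l|$ has $|\cdot|_2$ norm $o(\sqrt n)$,
\begin{equation}
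\label{eq:S}
\max_v\bar S/S_v\le C,\qquad |\bar S/S-\one|_2\to0 .
\end{equation}

Assume $|q^l|_2\le C$. Split $\omega=\omega'+\omega''$ according to whether $x^l_v\le M$ or not. Then $|\omega'|_2\le CM/\sqrt n$, so $|\Xi^\top\omega'|_2\to0$. By Cauchy--Schwarz, $\|\omega''\|_1\le C\sqrt n\,T_M(x^l)$, and the bound on the rows of $\Xi$ gives $|\Xi^\top\omega''|_2\le CT_M(x^l)$. As $x^l$ is spread, $|\Xi^\top\omega|_2\to0$.

The rest of $|W^l|^\top\omega$ is the constant vector of value
\[
\bar w\sum_v\omega_v=\frac{\bigl\langle(\one-\theta)\odot(\bar S/S)\odot x^l,\ q^l\bigr\rangle}{|x^{l-1}|_1}
=\frac{(1-\tau)\,y_l}{|x^{l-1}|_1}+o(1).
\]
Indeed, $y_l=\langle x^l,q^l\rangle$, and by \eqref{eq:S} the vector $(\one-\theta)\odot(\bar S/S)\odot x^l-(1-\tau)x^l$ is spread and tends to $0$ in $|\cdot|_1$, hence in $|\cdot|_2$. Therefore, in $|\cdot|_2$,
\begin{equation}
\label{eq:onelayer}
q^{l-1}=\tau\,(W^l)^\top D^lq^l+(1-\tau)\,y_l\,\frac{\sgn(x^{l-1})}{|x^{l-1}|_1}+o(1).
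\end{equation}
In particular $|q^{l-1}|_2\le C$, and \eqref{eq:onelayer} holds at every layer.

\emph{Parts (i)--(iii).} We have $\nabla\log\|x^k\|_1=(D^kW^k\cdots D^1W^1)^\top\sgn(x^k)/\|x^k\|_1$ and $\|x\odot q/n\|_1\le|q|_2$. Unrolling \eqref{eq:onelayer} thus gives \eqref{eq:limit}. If $\tau=0$, pairing \eqref{eq:onelayer} with $x^{l-1}$ gives $y_{l-1}=y_l+o(1)$, and $y_L=f(x)$. This proves (ii).

For (iii), the $y_l$ are linear in $c$. Let $P$ be the projection on their common kernel. There $f(x)=0$, and \eqref{eq:limit} gives $\|\mu^0\|_1=|\tau|^L|J(d)^\top c|_1+o(1)$, with $d^0=x$ and $d^l$ the vector of gates. By Cauchy--Schwarz, $\langle d^l,d^l\rangle\ge|x^l|_1^2/|x^l|_2^2\ge\kappa$ for $l\ge1$, and $|x|_2\ge\kappa$. Lemmas~\ref{lem:trace} and~\ref{lem:readout} provide the readouts.

\emph{Part (iv).} Let $\varphi$ be the vector of potentials of layer $2$, extended by $0$ at the nodes that carry no flow. It is nonzero, since $f(x)>0$ and, by (F), every hidden node has a positive contribution from the previous layer. For $v$ in layer $1$, let $Z_v^+\in[\kappa\sqrt n,C\sqrt n]$ be the sum of its positive contributions, and let $\mu^1_v$ now denote its SRP relevance. Multiplying its inflow by its outflow, which are equal, gives
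\[
(\mu^1_v)^2=Z^+_v\sum_wz^+_{v,w}\varphi_w .
\]
Summing over $v$, we get $\|\mu^1\|_2^2\le Cn\|\varphi\|_1$.

Fix $w$ in layer $2$. The nodes with $x^1_v>M$ contribute at most $B\sqrt n\,T_M(x^1)$ to $\sum_vz^+_{v,w}$. For $M$ large, the other nodes thus satisfy $\sum z^+_{v,w}\ge\kappa\sqrt n$ and $\sum(z^+_{v,w})^2\le M^2B^2$. H\"older's inequality $\sum z\le(\sum z^{1/2})^{2/3}(\sum z^2)^{1/3}$ yields $\sum_v(z^+_{v,w})^{1/2}\ge\kappa n^{3/4}$, uniformly in $w$. By concavity of the square root,
\[
y:=\|\mu^1\|_1\ge\kappa n^{1/4}\|\varphi\|_1^{1/2}\sum_w\frac{\varphi_w}{\|\varphi\|_1}\sum_v(z^+_{v,w})^{1/2}\ge\kappa n\|\varphi\|_1^{1/2}.
\]
Hence $|n\mu^1|_2\le Cy$.

The potentials of the inputs are $1$, so the first layer uses the shares $z^+_{u,v}/Z_v^+$. With $\omega_v:=n\mu^1_v/(x^1_v+S_v)$, this reads
\[
n\mu^{\mathrm S}=x\odot(W^1)^\top\omega+|x|\odot\Xi^\top\omega+|x|\,\bar w\sum_v\omega_v .
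\]
As $|\omega|_2\le Cy/\sqrt n$, the first two terms are $o(y)$ in $|\cdot|_2$. By \eqref{eq:S}, $|\bar S/(x^1+S)-\one|_2\to0$, so $\bar w\sum_v\omega_v=y/|x|_1+o(y)$. Thus $\|\mu^{\mathrm S}-y|x|/\|x\|_1\|_1=o(y)$, which gives (iv). \qed

\section{Proofs for Section~\ref{sec:mrp}: Moment Relevance Propagation}

\subsection{Proof of Proposition~\ref{prop:flow}}
\label{app:flow}

For square-integrable real random variables,
\begin{equation}
\label{eq:meansd}
(\E A-\E A')^2+(\operatorname{sd}A-\operatorname{sd}A')^2\le\E(A-A')^2 .
\end{equation}
So $\Psi$ is $1$-Lipschitz, and $\sigma^l_v\le s^l_v\le\|W^l\|_{\op}\|\sigma^{l-1}\|_\infty$. The map $\sigma^{l-1}\mapsto s^l$ is $\|W^l\|_{\op}$-Lipschitz, because
\[
\sum_v(s_v-s'_v)^2\le\sum_{u,v}W_{vu}^2(\sigma_u-\sigma'_u)^2 .
\]
For $t<1$, all the $\sigma_v$ and $s_v$ are positive, since no row vanishes. The moment network is then smooth, $\|V^l\|_{\op}\le\|W^l\|_{\op}$, and all costates have $|\cdot|_2\le C$.

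The inflow of a hidden node is $(p_v\dot a_v+\tilde p_v\dot s_v)/n$. The outflow of a hidden or input node is $(\lambda_v\dot m_v+\tilde\lambda_v\dot\sigma_v)/n$. They agree at a hidden node by \eqref{eq:costate} and the chain rule. Summing over the layers gives $\sum_i\mu_i(t)=\langle c,\dot m^L\rangle$, which proves (i).

We have $|\dot\sigma_i^0|=|x_i^2(1-2t)-\frac13|/(2\sigma_i^0)\le2(1-t)^{-1/2}$. This gives the bound in (ii), and the continuity of $\bar\mu$ by dominated convergence. At $t=1$ all standard deviations vanish, so $\hat f(1)=f(x)$. At $t=0$, $m^0=0$ and $(\sigma^0_i)^2=\frac13$. Integrating (i) gives (iii). \qed

\subsection{Proof of Theorem~\ref{thm:clt}}
\label{app:clt}

For a centred random vector $X\in\R^n$ and a matrix $W$, let
\[
\mathcal D(W,X):=\Bigl(\frac1n\sum_v\mathcal W_2^2\bigl((WX)_v,\ \mathcal N(0,2|X|_2^2)\bigr)\Bigr)^{1/2}.
\]
By the triangle inequality, for $X$ and $X'$ on a common probability space,
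\begin{equation}
\label{eq:D}
|\mathcal D(W,X)-\mathcal D(W',X')|\le|WX-W'X'|_2+\sqrt2\,|X-X'|_2 .
\end{equation}
Call $X$ \emph{$\Lambda$-regular} if it is a centred image of a standard Gaussian vector by a $\Lambda$-Lipschitz map, for the Euclidean norms. For a unit vector $w$, the variable $w\cdot X$ then has variance at most $\Lambda^2$ and fourth moment at most $16\Lambda^4$. In particular,
\begin{equation}
\label{eq:AX}
|AX|_2\le\Lambda\|A\|_F/\sqrt n\qquad\text{for every matrix }A .
\end{equation}

\emph{Step 1: one vector.} We claim that, for $n\ge n_0(\Lambda,\varepsilon)$, every $\Lambda$-regular $X$ that does not depend on $W^l_0$ satisfies
\begin{equation}
\label{eq:sudakov}
\bP\bigl(\mathcal D(W^l_0,X)>2\varepsilon\bigr)\le\exp\bigl(-\varepsilon^2n^2/(4\Lambda^2)\bigr).
\end{equation}
By \eqref{eq:D} and \eqref{eq:AX}, $\mathcal D(W^l_0,X)$ is a $(\sqrt2\Lambda/n)$-Lipschitz function of the standard Gaussian matrix $\sqrt{n/2}\,W^l_0$. It therefore suffices to show that $\bE\mathcal D^2\to0$ uniformly in $X$.

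Let $\varsigma:=|X|_2\le\Lambda$, let $w$ be a row of $W^l_0$, and let $\chi_w(y):=\E e^{\mathrm iy\,w\cdot X}$. With $X'$ an independent copy of $X$,
\[
\bE\chi_w(y)=\E e^{-y^2\|X\|_2^2/n},\qquad \bE|\chi_w(y)|^2=\E e^{-y^2\|X-X'\|_2^2/n}.
\]
The variables $\|X\|_2/\sqrt n$ and $\|X-X'\|_2/\sqrt n$ have second moments $\varsigma^2$ and $2\varsigma^2$, and variances at most $2\Lambda^2/n$. The function $r\mapsto e^{-y^2r^2}$ is $|y|$-Lipschitz. Expanding the square gives
\[
\bE\bigl|\chi_w(y)-e^{-y^2\varsigma^2}\bigr|^2\le C\Lambda|y|/\sqrt n .
\]
Let $d$ be the distance between laws given by the $L^2(e^{-y^2}dy)$ norm of the difference of their characteristic functions. We have shown that $\bE\,d^2(w\cdot X,\mathcal N(0,2\varsigma^2))\le C\Lambda/\sqrt n$.

When $\|w\|_2\le2$, both laws have fourth moment at most $256\Lambda^4$. Such laws form a $\mathcal W_2$-compact set on which $d$ is a continuous metric, so $d$ and $\mathcal W_2$ are uniformly equivalent there. The event $\|w\|_2>2$ contributes at most $C\Lambda^2\,\bE[\|w\|_2^2;\|w\|_2>2]\to0$ to $\bE\mathcal W_2^2$. This proves the claim.

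\emph{Step 2: a net of fluctuation vectors.} Fix an integer $R$ and a rational $\varepsilon>0$. The non-decreasing functions $\R\to[-R,R]$, together with the linear functions of slope in $[0,R]$, form a compact subset of $L^2(\mathcal N(0,1))$, by Helly's theorem. Choose a finite set $\Theta$ of Lipschitz functions that approximates each of them within $\varepsilon$, and let $\Lambda$ bound their Lipschitz constants. Choose also an $\varepsilon$-net $\mathcal H$ of the ball $\{|h|_2\le R\}$, with at most $(1+2R/\varepsilon)^n$ points.

Let $\zeta\in\R^n$ be standard Gaussian, and write $\mathcal CA:=A-\E A$. Define
\[
\mathcal X^0:=\bigl\{\mathcal C(\vartheta_i(\zeta_i))_{i\le n}:\vartheta_i\in\Theta\bigr\},\qquad
\mathcal X^l:=\bigl\{\mathcal C\bigl[(\bar h+W_0^lX)^+\bigr]:\bar h\in\mathcal H,\ X\in\mathcal X^{l-1}\bigr\}.
\]
The family $\mathcal X^{l-1}$ has $e^{O(n)}$ elements and depends only on $W_0^1,\dots,W_0^{l-1}$. When these matrices have norm at most $3$, its elements are $3^L\Lambda$-regular. Condition on them and apply \eqref{eq:sudakov}, a union bound and Borel--Cantelli. Almost surely, for all $R$ and $\varepsilon$, and for $n$ large,
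\begin{equation}
\label{eq:net}
\mathcal D(W_0^l,X)\le2\varepsilon\qquad\text{for all }l\text{ and all }X\in\mathcal X^{l-1}\cup\mathcal X^0 .
\end{equation}
From here on, the argument is deterministic in the weights.

\emph{Step 3: every trained network is close to the net.} Given the network and $Y$, choose $R$ that bounds the $|Y_i|$, the $|\E h^l(Y)|_2$ and all the $\sigma^l_v$. Realize $Y_i$ as a non-decreasing function of $\zeta_i$, and let $\tilde x^l:=\mathcal Cx^l(Y)$. Then
\[
\tilde x^l=\mathcal C\bigl[(\E h^l+W^l\tilde x^{l-1})^+\bigr].
\]
Pick $X^0\in\mathcal X^0$ with $|\tilde x^0-X^0|_2\le\varepsilon$. Define $X^l\in\mathcal X^l$ from $X^{l-1}$ and from a point of $\mathcal H$ within $\varepsilon$ of $\E h^l$. Centring and ReLU are contractions, so
\begin{align*}
|W^l\tilde x^{l-1}-W_0^lX^{l-1}|_2&\le B\,|\tilde x^{l-1}-X^{l-1}|_2+|\Delta^lX^{l-1}|_2,\\
|\tilde x^l-X^l|_2&\le\varepsilon+|W^l\tilde x^{l-1}-W_0^lX^{l-1}|_2 .
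\end{align*}
By \eqref{eq:AX} and \eqref{eq:wide}, $|\Delta^lX^{l-1}|_2\to0$. Both left sides thus have $\limsup$ at most $C\varepsilon$, with $C$ depending only on $B$ and $L$. By \eqref{eq:D} and \eqref{eq:net}, and since $\varepsilon$ is arbitrary,
\begin{equation}
\label{eq:Dzero}
\mathcal D(W^l,\tilde x^{l-1})\to0 .
\end{equation}
The vector $\sigma^{l-1}\odot\zeta$ is also within $\varepsilon$ of $\mathcal X^0$, so $\mathcal D(W^l,\sigma^{l-1}\odot\zeta)\to0$ in the same way. Its image by the row $v$ of $W^l$ has law $\mathcal N(0,(s^l_v)^2)$. This is the second limit of the theorem.

\emph{Step 4: identification.} Suppose that the means and standard deviations of $x^{l-1}(Y)$ are within $o(1)$ of $m^{l-1}$ and $\sigma^{l-1}$ in $|\cdot|_2$, which is true for $l=1$. Then $|\E h^l-a^l|_2\to0$ and $|\tilde x^{l-1}|_2-|\sigma^{l-1}|_2\to0$. Together with \eqref{eq:Dzero} and the second limit, this gives the first limit at layer $l$. By \eqref{eq:meansd}, the supposition then holds at layer $l$. At layer $L$ it gives $\E f(Y)-\hat f\to0$. \qed

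\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $t<1$ such that (G$_t$) holds, and write $Y=Y_t$. Constants may depend on $t$, except in \eqref{eq:dom}.

\emph{Step 1: the Banzhaf value as a derivative.} For a Lipschitz function $F$ on $[-1,1]$, integration by parts gives an identity in the manner of \citet{Stein1986}:
\[
F(x_i)-\E F(U_i)=\int_{-1}^1\Bigl(\frac{y+1}2-\one_{\{y>x_i\}}\Bigr)F'(y)\,dy=\E\bigl[\psi_iF'(Y_i)\bigr],
\qquad
\psi_i:=\frac{1-\xi_i}{1-t}\bigl(U_i-\sgn(U_i-x_i)\bigr).
\]
Along a line parallel to the $i$th axis, all pre-activations are piecewise affine. Outside finitely many points, each of them is either nonzero or locally zero, so $\delta^0_i/n$ is the derivative of $f$ along that line. Conditioning on the other coordinates, we obtain
\begin{equation}
\label{eq:stein}
\Ba(t)=\frac1n\,\E\bigl[\psi\odot\delta^0(Y)\bigr].
\end{equation}
The left side of the one-dimensional identity is $\frac d{dt}\E F(Y_i)$. Taking $F(y)=y$ and $F(y)=y^2$ therefore gives
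\begin{equation}
\label{eq:psi}
\E\psi_i=\dot m^0_i,\qquad \operatorname{Cov}(\psi_i,Y_i)=\sigma^0_i\dot\sigma^0_i .
\end{equation}
Since $\E\psi_i^2\le4/(1-t)$, \eqref{eq:stein} and Proposition~\ref{prop:flow}(ii) give, for every $t<1$,
\begin{equation}
\label{eq:dom}
\|\mu(t)\|_1+\|\Ba(t)\|_1\le C(B,L)\,(1-t)^{-1/2}.
\end{equation}
Part (ii) thus follows from part (i) by dominated convergence.

\emph{Step 2: the variances do not degenerate.} We show, without using (G$_t$), that there is $s_0>0$ such that
\begin{equation}
\label{eq:s0}
s^l_v\ge s_0\quad\text{for all but $o(n)$ nodes of each layer.}
\end{equation}
We have $|\sigma^0|_2^2\ge(1-t)/3$. If $\liminf|\sigma^{l-1}|_2>0$, the second limit of Theorem~\ref{thm:clt} gives \eqref{eq:s0} at layer $l$. Since $|a^l|_2\le C$ and $s_v^l\le C$, at least half of the pairs $(a^l_v,s^l_v)$ then lie in a fixed compact subset of $\{s>0\}$. On that set $\sigma^l_v$ is bounded below, so $\liminf|\sigma^l|_2>0$.

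\emph{Step 3: finite differences of the network.} Let $e\in[-1,1]^n$ be any deterministic sequence and let $\eta\in(0,1)$. We consider the perturbations
\[
(\mathrm P_l):\quad b^l\mapsto b^l+\eta e\quad(1\le l\le L),\qquad\qquad
(\mathrm P_0):\quad Y\mapsto Y+\eta\,e\odot\psi .
\]
Let $F(\eta)$ be the expected output after the perturbation, and $\hat F(\eta)$ the output of the corresponding moment network. The perturbed network is a wide trained network, and the perturbed input has independent bounded coordinates. By Theorem~\ref{thm:clt},
\begin{equation}
\label{eq:FF}
F(\eta)-\hat F(\eta)\to0\qquad\text{for each fixed }\eta\in[0,1).
\end{equation}
Write $o^*(\eta)$ for a quantity $A$ with $\lim_{\eta\to0}\limsup_n|A|/\eta=0$. Call a vector $\rho$ \emph{negligible} if $|\rho|_2\le C\eta$ and $|\rho|_1=o^*(\eta)$. By \eqref{eq:spread}, $\E\langle y,\rho\rangle=o^*(\eta)$ when $\rho$ is negligible and $y$ is spread and independent of $\eta$.

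Let $k^j$ be the change of $h^j$, so that $|k^j|_2\le C\eta$, and let $\rho^j:=(h^j+k^j)^+-(h^j)^+-D^jk^j$. Unrolling the layers, the change of $f$ is exactly its first-order term plus $\sum_{j=1}^L\langle\delta^j,\rho^j\rangle$, where $\delta^j$ is taken before the perturbation.

We have $|\rho^j_v|\le|k^j_v|$, and $\rho_v^j=0$ unless $|h^j_v|\le\sqrt\eta$ or $|k^j_v|>\sqrt\eta$. Averaged over $v$, the first event has probability at most $C\sqrt\eta+o(1)$, by Theorem~\ref{thm:clt} and \eqref{eq:s0}. The second has probability at most $C\eta$. By Cauchy--Schwarz, $\rho^j$ is negligible. With (G$_t$) and \eqref{eq:stein},
\begin{equation}
\label{eq:diff1}
F(\eta)-F(0)=o^*(\eta)+
\begin{cases}
\eta\,\langle\E g^l,e\rangle&\text{under }(\mathrm P_l),\ l\ge1,\\
\eta\,\sum_ie_i\Ba_i(t)&\text{under }(\mathrm P_0).
\end{cases}
\end{equation}

\emph{Step 4: finite differences of the moment network.} Suppose that $\lambda^j$ and $\tilde\lambda^j$ are spread for all $j\ge\max(l,1)$. So are $p^j$ and $\tilde p^j$, since $\|D\Psi\|_{\op}\le1$. We claim that
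\begin{equation}
\label{eq:diff2}
\hat F(\eta)-\hat F(0)=o^*(\eta)+
\begin{cases}
\eta\,\langle p^l,e\rangle&\text{under }(\mathrm P_l),\ l\ge1,\\
\eta\,\sum_ie_i\mu_i(t)&\text{under }(\mathrm P_0).
\end{cases}
\end{equation}
Under $(\mathrm P_0)$, by \eqref{eq:psi} and $(\sigma_i^0)^2\ge(1-t)/3$, the pair $(m_i^0,\sigma_i^0)$ changes by $\eta e_i(\dot m^0_i,\dot\sigma^0_i)+O(\eta^2)$, uniformly in $i$. In all cases, each vector of \eqref{eq:moment} changes by at most $C\eta$ in $|\cdot|_2$. As in Step 3, the change of $\hat f$ is the stated first-order term, plus $O(\eta^2)$, plus the Taylor remainders of the nonlinear steps of the layers $j\ge\max(l,1)$. Each remainder is paired with the costate of the output of its step, which is spread. It remains to show that these remainders are negligible. They have $|\cdot|_2\le C\eta$ because the steps are Lipschitz.

For the step $\sigma\mapsto s$, let $k$ be the change of $\sigma$ and let $\ell_v:=(\sum_uW_{vu}^2k_u^2)^{1/2}$, so that $|\ell|_2\le C\eta$. The Taylor remainder of a Euclidean norm satisfies $0\le\rho_v\le\min(2\ell_v,\ell_v^2/(2s_v))$. By \eqref{eq:s0}, $|\rho|_1\le C\eta^2+o(1)\eta$.

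For the step $\Psi$, let $k_v\in\R^2$ be the change of $(a_v,s_v)$, and take $\sqrt\eta\le s_0/2$. If $s_v\ge s_0$, $|a_v|\le M$ and $\|k_v\|_2\le\sqrt\eta$, the remainder is at most $C_M\|k_v\|_2^2$, by smoothness on a compact set. The other nodes form a fraction at most $o(1)+C/M^2+C\eta$, and their remainder is at most $2\|k_v\|_2$. Hence
\[
|\rho|_1\le C_M\eta^2+C\eta\,\bigl(o(1)+M^{-2}+\eta\bigr)^{1/2}
\]
for every $M$, which is $o^*(\eta)$. This proves \eqref{eq:diff2}.

\emph{Step 5: descending induction.} The costates $\lambda^L=c=\delta^L$ and $\tilde\lambda^L=0$ are spread. Let $l\ge2$ and suppose that $\lambda^j$ and $\tilde\lambda^j$ are spread for $j\ge l$. Combine \eqref{eq:FF}, \eqref{eq:diff1} and \eqref{eq:diff2} under $(\mathrm P_l)$, divide by $\eta$, and let $n\to\infty$ and then $\eta\to0$. This gives $\langle\E g^l-p^l,e\rangle\to0$. The choice $e=\sgn(\E g^l-p^l)$ yields $|\E g^l-p^l|_1\to0$. Both vectors are spread, so $|\E g^l-p^l|_2\to0$. Multiplying by $(W^l)^\top$,
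\[
|\lambda^{l-1}-\E\delta^{l-1}|_2\to0,
\]
and $\lambda^{l-1}$ is spread by (G$_t$).

Next, let $p'$ be the restriction of $\tilde p^l$ to the nodes with $|\tilde p^l_v|\le M$ and $s^l_v\ge s_0$. Then
\[
\bigl|((V^l)^\top p')_u\bigr|\le\frac{M\sigma_u^{l-1}}{s_0}\sum_v(W^l_{vu})^2\le CM,
\qquad
\bigl|\tilde\lambda^{l-1}-(V^l)^\top p'\bigr|_2\le B\,T_M(\tilde p^l)+o(1).
\]
So $\tilde\lambda^{l-1}$ is spread too.

The costates are therefore spread in all the hidden layers, and \eqref{eq:diff2} applies to $(\mathrm P_0)$. The same comparison gives $\sum_ie_i(\mu_i(t)-\Ba_i(t))\to0$. The choice $e=\sgn(\mu(t)-\Ba(t))$ proves (i). \qed

\subsection{Proof of Corollary~\ref{cor:gd}}
\label{app:cor}

With the events $A_n$ of Theorem~\ref{thm:gd}, the first and third errors multiplied by $\one_{A_n}$ tend to $0$ almost surely, by Theorems~\ref{thm:main}(i) and~\ref{thm:blind}(ii). Since $\varepsilon$ is arbitrary, they tend to $0$ in probability. On $\mathcal E_n$ the bound \eqref{eq:dom} holds, so dominated convergence gives
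\[
\bE\bigl[\|\bar\mu-\Sh\|_1;\mathcal E_n\bigr]\le\int_0^1\bE\bigl[\|\mu(t)-\Ba(t)\|_1;\mathcal E_n\bigr]\,dt\to0 .
\]
As $\bP(\mathcal E_n)\to1$, the second error also tends to $0$ in probability. \qed

\subsection{Proof of Proposition~\ref{prop:notblind}}
\label{app:notblind}

Write $n\mu(t)=A(t)c$ and $A:=\int_0^1A(t)\,dt$. By Proposition~\ref{prop:flow}(ii), $\|A(t)\|_{\op}\le C(1-t)^{-1/2}$. Fix $t<1$ and expand \eqref{eq:costate}. The only term of $A(t)$ without a factor $(V^l)^\top$ is $J(d_t)^\top$, where $d_t^0=x$ and $(d_t^l)_v=\partial m^l_v/\partial a^l_v=\Phi(a^l_v/s^l_v)$.

The other terms have Frobenius norm $o(\sqrt n)$, because all their factors are bounded in operator norm and $\|V^l\|_F=o(\sqrt n)$. Indeed, the $o(n)$ rows of $V^l$ with $s_v<s_0$ have norm at most $B$. In the other rows, by \eqref{eq:init},
\[
V^l_{vu}\le C(W^l_{vu})^2\le C\bigl(n^{-1/3}|(W^l_0)_{vu}|+|\Delta^l_{vu}|\bigr).
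\]
By \eqref{eq:s0} and $|a^l|_2\le C$, at least three quarters of the entries of $d^l_t$ are bounded below, for $l\ge1$. Lemma~\ref{lem:trace} then gives $\liminf n^{-1}\tr(A(t)A(t')^\top)>0$ for all $t,t'<1$. By Fatou's lemma, $\liminf\|A\|_F^2/n>0$.

Let $P$ be the projection on the orthogonal complement of $x^L$, and let $c=P\zeta/2$ with a new Gaussian vector $\zeta$. Then $f(x)=0$. By Lemma~\ref{lem:readout}, $|c|_2\le1$ and $\|\bar\mu\|_1=|Ac|_1\ge\kappa$ with probability tending to $1$. At each input, the coordinates of $\delta^l$ are centred Gaussian in $\zeta$ with bounded variance, so \eqref{eq:meanspread} holds for $\delta^l$, with $\mathcal E_n=\{|c|_2\le1\}$. The passage from \eqref{eq:meanspread} to the events $A_n$ in Appendix~\ref{app:gd}, followed by the argument of Appendix~\ref{app:cor}, gives $\|\bar\mu-\Sh\|_1\to0$ in probability. A suitable realization of $\zeta$ for each $n$ provides the readouts. \qed

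\end{document}
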